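# Patience Lower Bounds for Early Stopping of Generalized Lasso Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Path algorithms save time by stopping early. The MM-DUST algorithm of Chen and Chen for the generalized lasso stops once AIC has risen $K$ times in a row, for a fixed patience $K$. We study the limits of this rule on the exact path, with an identity design, $p$ coefficients and standard Gaussian noise. For the lasso, the patience has a sharp threshold at $\rho\log p$, where $\rho=1/\log\{e/(e-1)\}\approx2.18$. Above the threshold, the rule selects the same model as the full path with probability tending to one, uniformly over all signals. Below it, the worst-case squared error is of exact order $Kp^{1+2/K}$, against at most $6p$ for the full path. Any safe patience skips only a vanishing fraction of an equally spaced tuning grid, whatever the signal. For the lasso, a patience that grows with the best model size is both safe and nearly optimal in cost. For a feature aggregation penalty, no such repair exists: any rule based on the computed estimates and AIC differences must visit $(1-o(1))p$ knots on pure noise to keep its worst-case error of order $p$. The error lower bound also holds for the fused lasso, and for lasso-penalized logistic and Cox regression with Gaussian covariates and large samples.

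## 1 Introduction

Most regularized estimators are computed along a path of tuning parameters, although only one point of the path is kept. A standard example is the generalized lasso (Tibshirani and Taylor, 2011),
$$
\hat\beta(\lambda)=\arg\min_{\beta\in\mathbb R^p}\ f(\beta)+\lambda\|D\beta\|_1, \tag{1}
$$
where $f$ is a convex loss and the matrix $D$ encodes the desired structure. Suitable choices of $D$ give the lasso, the fused lasso and tree-guided feature aggregation (Yan and Bien, 2021).

Chen and Chen (2025) proposed the MM-DUST algorithm, which follows the path of (1) by lowering $\lambda$ in equal steps. It offers two ways to save time. One is a larger step size, whose effect is the subject of their convergence theorem. The other is early stopping: AIC is recorded whenever the degrees of freedom change, and the path is abandoned after a run of increases. They use a patience of 7, and of 3 in one application, and report savings at a small cost in prediction. This second device has no accompanying theory, and we ask how much it can safely save.

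Stopping after a run of increases is an old practice (Prechelt, 1998). Guarantees for early-stopped model search are available for sequences of models or function classes (Schuler et al., 2022; Ohn et al., 2026). Blanchard et al. (2018) proved matching upper and lower bounds for stopping the truncated SVD. For the lasso with an identity design, minimizing AIC amounts to minimizing Stein's unbiased risk estimate (Donoho and Johnstone, 1995). Mousavi et al. (2018) showed that the risk is quasi-convex in the threshold and used this to justify a bisection search. Lockhart et al. (2014) found exponential limits for the first few knot spacings under the null, and G'Sell et al. (2016) used them in stopping rules that control false discoveries.

These results do not determine the patience. A run depends on the signs of individual AIC increments along the whole path, and these signs are random even where the risk falls steeply. We know of no earlier upper or lower bound on the patience needed for a lasso path.

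We give such bounds for the exact path, with an identity design and Gaussian noise. Write $\rho=1/\log\{e/(e-1)\}$.

- For the lasso, the critical patience is $\rho\log p$. Below it, the worst-case error is of order $Kp^{1+2/K}$, which for $K=7$ is $p^{2/7}$ times the full-path bound. At or above it, the rule skips a vanishing fraction of the tuning grid for every signal.
- For the lasso, a different rule finds the full-path model after nearly the smallest possible number of knots.
- For the feature aggregation matrix of a tree of depth one, the patience must be at least $(2/\pi-o(1))\,p/\log p$. No rule based on the computed estimates and AIC differences can safely stop on pure noise before visiting $(1-o(1))p$ knots.

We also carry the error lower bound to the fused lasso and, in a large-sample limit with $D=I$, to logistic and Cox regression.

The lasso analysis rests on three observations. First, for every signal, the AIC increments have an exact representation through independent exponential variables. Second, the rate in this representation is monotone wherever AIC drifts upward. Third, at any constant rate, $K$ increases followed by a return below the starting value have probability at most $(1-1/e)^K$. The last fact produces the constant $\rho$.

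Section 2 defines the stopping rule and describes the AIC increments. Section 3 treats the lasso, and Section 4 treats other penalties and losses. Section 5 discusses what remains open. All proofs are in the Supplement.

## 2 Solution Paths & Stopping Rules

### 2.1 The Run Rule

Except in Section 4.3, we assume that
$$
y=\theta+z,\qquad z\sim N(0,I_p),\qquad f(\beta)=\tfrac12\|y-\beta\|^2, \tag{2}
$$
where $\theta\in\mathbb R^p$ is deterministic. The *error* of an estimate $\beta$ is $\|\beta-\theta\|^2$. "With high probability" means with probability tending to one as $p\to\infty$, uniformly over the signals considered.

Let $\mathrm{df}(\lambda)$ be the nullity of the submatrix formed by the rows of $D$ on which $D\hat\beta(\lambda)$ vanishes. Chen and Chen compute this number from the boundary set of a dual solution. For each $\lambda>0$, the two versions agree for almost every $y$ (Tibshirani and Taylor, 2012). Put
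$$
\mathrm{AIC}(\lambda)=2f(\hat\beta(\lambda))+2\,\mathrm{df}(\lambda).
$$

A *knot* is a value of $\lambda$ at which df changes. As $\lambda$ decreases, the AIC just below each knot is recorded. The *run rule* with patience $K$ stops at the first knot at which df and the recorded AIC have both risen $K$ times in succession. If there is no such knot, it continues to $\lambda=0$. The selected estimate $\hat\beta^K$ minimizes AIC over the computed part of the path.

The benchmark is the minimizer $\hat\beta^{\rm full}$ of AIC over all $\lambda\ge0$. Its residual sum of squares is at most $\mathrm{AIC}(0)\le2p$. Hence, for every $D$, with high probability,
$$
\|\hat\beta^{\rm full}-\theta\|^2\le(\sqrt{2p}+\|z\|)^2\le6p. \tag{3}
$$

### 2.2 Increments of AIC

Let $D=I$, so that $\hat\beta(\lambda)$ is soft thresholding. The knots $\lambda_1>\dots>\lambda_p$ are the ordered values of $|y_i|$, and we set $\lambda_{p+1}=0$. We call $(\lambda_{k+1},\lambda_k)$ the $k$th *gap*. Define
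$$
A_k=\mathrm{AIC}(\lambda_k)=\sum_{i=1}^p\min(y_i^2,\lambda_k^2)+2(k-1),\qquad \xi_k=\frac{A_{k+1}-A_k}{2}.
$$
The value recorded at the $k$th knot is $A_k+2$. The minimum of AIC over $[\lambda_k,\infty)$ is $\min_{j\le k}A_j$.

The full path therefore selects $k^*=\arg\min_{k\le p+1}A_k$, which is almost surely unique. The run rule stops at
$$
\tau_K=\min\{K<k\le p:\ A_{k-K}<\dots<A_k\},
$$
with $\tau_K=p+1$ if the set is empty. It selects the full-path model exactly when $\tau_K\ge k^*$.

Let $q_i$, $S_i$ and $h_i=q_i/S_i$ be the density, survival function and hazard rate of $|y_i|$. For $t>0$, set
$$
N(t)=\sum_i 1\{|y_i|>t\},\qquad H(t)=\sum_i h_i(t)\,1\{|y_i|>t\}.
$$
Their means are $S=\sum_iS_i$ and $Q=\sum_iq_i$. The empirical rate, for $t<\lambda_1$, and the population rate are
$$
\hat a(t)=\frac{H(t)}{tN(t)},\qquad a(t)=\frac{Q(t)}{tS(t)}.
$$

**Lemma 2.1.** *For every $\theta$, the variables $E_k=\int_{\lambda_{k+1}}^{\lambda_k}H(t)\,dt$, $1\le k\le p$, are independent standard exponentials, and*
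$$
\xi_k=1-\int_{\lambda_{k+1}}^{\lambda_k}tN(t)\,dt=1-\int_{\lambda_{k+1}}^{\lambda_k}\frac{H(t)}{\hat a(t)}\,dt.
$$
*In particular, $\xi_k\le1-E_k/b$ if $\hat a\le b$ on the $k$th gap, and $\xi_k\ge1-E_k/b$ if $\hat a\ge b>0$ there.*

**Lemma 2.2.** *Let $r=1/a$. There is an absolute constant $c_1>0$ such that, for every $\theta$ and $t>0$,*
$$
r(t)\le1+c_1(1+t)^{-2}\quad\Longrightarrow\quad r'(t)\ge c_1(1+t)^{-3}.
$$
*In particular, $\max(a,1)$ is nonincreasing.*

The risk of $\hat\beta(t)$ has derivative $2tS(t)\{1-a(t)\}$. Thus Lemma 2.2 is a quantitative form of the quasi-convexity proved by Mousavi et al. (2018).

## 3 Patience, Error & Cost for the Lasso

### 3.1 Motivating Example

Suppose that every $\theta_i$ equals a large number $\mu$. At $t=\mu+x$, the rate is roughly $x/(\mu+x)$. AIC falls quickly on average, but each increment is still positive with probability about $x/\mu$. Among order $p$ knots, we should then expect $K$ consecutive increases as long as $\mu\lesssim p^{1/K}$. The rule would stop with most of the signal unfitted.

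As the rate approaches 1, the drift of AIC vanishes and the probability of an increase approaches $1-1/e$. The longest run in $p$ trials with this success probability has length about $\rho\log p$ (Erdős and Rényi, 1970). The next two theorems show that these calculations give the worst case over all signals.

### 3.2 Worst-Case Error & the Threshold

**Theorem 3.1.** *Assume (2) with $D=I$, and fix $\delta,\alpha\in(0,1)$. There are constants $c,C>0$ such that the following hold for all large $p$ and all $1\le K\le(\rho-\delta)\log p$.*

*(a) For some $\theta$, with probability at least $1-\alpha$, every estimate on the computed part of the path has error at least $cKp^{1+2/K}$.*

*(b) For every $\theta$, with probability at least $1-\alpha$, the error of $\hat\beta^K$ is at most $CKp^{1+2/K}$.*

Since $Kp^{2/K}\ge2e\log p$, the ratio to the bound (3) diverges throughout this range. Part (a) covers every computed estimate, so a better final selection cannot help.

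The failure is not confined to dense signals. Place the signal of part (a) on $s\to\infty$ coordinates, with $K\le(\rho-\delta)\log s$ and $Ks^{2/K}/\log p\to\infty$. With high probability, the null coordinates do not enter in the range of $\lambda$ used by the proof. The rule then has error at least $cKs^{1+2/K}$ with probability at least $1-\alpha-o(1)$. The estimate $\hat\beta(2\sqrt{\log p})$, which it never reaches, has error $O(s\log p)$.

**Theorem 3.2.** *Assume (2) with $D=I$, fix $\delta,\zeta\in(0,1)$, and let $p\to\infty$.*

*(a) If $K\le(\rho-\delta)\log p$, then $\sup_\theta P_\theta(\tau_K<k^*)\to1$.*

*(b) If $K\ge(\rho+\delta)\log p$, then $\sup_\theta P_\theta(\tau_K<k^*)\to0$.*

*(c) If $\liminf K/\log p\ge\rho$, then*
$$
\sup_\theta P_\theta\big(\tau_K\le p^{1-\zeta}\ \text{ or }\ \lambda_{\tau_K}\ge\zeta\lambda_1\big)\to0 .
$$

MM-DUST uses an equally spaced grid, so $\lambda_{\tau_K}/\lambda_1$ is the fraction of the grid skipped by stopping at $\tau_K$. By Theorem 3.1(a), any patience that keeps the worst-case error of order $p$ satisfies the condition in (c). Such a patience skips a vanishing fraction of the grid, even on pure noise.

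### 3.3 Proportional Patience

For the lasso, this conflict is caused by the form of the rule. Let $\hat k(k)=\arg\min_{j\le k}A_j$, fix $\eta\in(0,1)$, and stop at
$$
\sigma=\min\{k\le p:\ k\ge(1+\eta)\hat k(k)+\log^8p\},
$$
with $\sigma=p+1$ if the set is empty. Letting the patience grow with the best iterate is a known heuristic in neural network training (Bengio, 2012). Here it has a guarantee.

**Theorem 3.3.** *Assume (2) with $D=I$. Then $\sigma\le(1+\eta)k^*+\log^8p+1$ always, and*
$$
\sup_\theta P_\theta(\sigma<k^*)\to0 .
$$
*If $\theta=0$, then $k^*\le C\log^3p$ with high probability, for an absolute constant $C$.*

Any rule that selects the full-path model must reach index $k^*$. Thus $\sigma$ is optimal for every signal, up to the factor $1+\eta$ and the additive term. We have not optimized the exponent 8. On pure noise, $\sigma$ is polylogarithmic in $p$, whereas a safe run rule visits $p^{1-o(1)}$ knots.

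## 4 Structural Penalties & Other Losses

### 4.1 Fused Lasso

**Proposition 4.1.** *Under (2), the conclusion of Theorem 3.1(a) also holds for $\|D\beta\|_1=\sum_{i<p}|\beta_{i+1}-\beta_i|$.*

### 4.2 Feature Aggregation

Consider the structural matrix that Chen and Chen use for feature aggregation, for a tree with one root and $d=p-1$ leaves:
$$
\|D\beta\|_1=|\beta_0|+\sum_{j=1}^d|\beta_j|+\sum_{j=1}^d|\beta_0+\beta_j|. \tag{4}
$$
We keep the identity design (2) on all $p$ coefficients. After changing the sign of $\beta_0$, this is also the sparse fused lasso on a star graph.

Call a stopping rule *path-based* if its decision to stop at $\lambda$ depends only on the estimates and the differences of AIC values on $[\lambda,\infty)$. Both rules of Section 3 are path-based. A rule that compares the residual sum of squares with a known noise level is not.

**Theorem 4.2.** *Assume (2) with the penalty (4), and let $p\to\infty$.*

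*(a) Fix $\delta\in(0,2/\pi)$ and let $K\le(2/\pi-\delta)p/\log p$. For some $\theta$ with one nonzero entry, with high probability every estimate computed under the run rule has error at least $c_\delta\,p^2/\log^4p$.*

*(b) Let $\omega_p\to\infty$ with $\omega_p=o(p^{1/4})$. Suppose that, at $\theta=0$, a path-based rule visits fewer than $p-\omega_pp^{3/4}$ knots with probability $\pi_p$. Then for some $\theta$ with one nonzero entry, with probability at least $\pi_p-o(1)$, every computed estimate has error at least $c\,\omega_p^4\,p$.*

Since $\mathrm{df}\le p$, a patience larger than $p$ never stops the path. The patience bound in (a) is therefore within a logarithmic factor of the largest possible for any $D$.

Part (b) hides a signal where the algorithm has not yet looked, as Blanchard et al. (2018) do for the truncated SVD. There the order of the coordinates is fixed in advance. Here the data determine the order, and the penalty keeps the largest coefficient at zero until nearly all the noise variables have entered.

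### 4.3 Logistic & Cox Regression

Let $x_1,\dots,x_n$ be independent $N(0,I_p)$ covariates, and let the true coefficient be $s_n\theta$. We consider two models.

- Logistic regression without an intercept, with $f$ the negative log-likelihood and $s_n=2/\sqrt n$.
- Cox regression with continuous, uncensored failure times, with $f$ the negative log partial likelihood and $s_n=1/\sqrt n$.

**Proposition 4.3.** *Let $D=I$, fix $p$ and $\theta$, and let $n\to\infty$. With probability tending to one, the path has exactly $p$ knots, each adding one variable. The AIC increments and the vectors $\hat\beta(\lambda_k)/s_n$, $k\le p+1$, converge jointly in distribution to their counterparts under (2).*

*Consequently, for $p$, $K$ and $\theta$ as in Theorem 3.1(a) and all large $n$,*
$$
\|\hat\beta^K/s_n-\theta\|^2\ge\tfrac c2Kp^{1+2/K}
$$
*with probability at least $1-2\alpha$.*

## 5 Discussion

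In the Gaussian sequence model, stopping after a run of AIC increases cannot be both uniformly safe and economical. For the lasso, we have located the threshold, found the order of the error below it, and given a rule that removes the conflict. For the penalty (4), the conflict affects every path-based rule.

The results are asymptotic and concern the exact path. They show that improving the accuracy of the solver will not remove the problem. They do not show that a patience of 7 is harmful at the dimensions and step sizes used by Chen and Chen.

Three questions remain. First, we have no matching upper bound for the fused lasso. Second, we do not know whether some $D$ requires a patience of order $p$. Third, Proposition 4.3 sends $n$ to infinity first, and the threshold is unknown when $p$ is comparable to $n$ or the covariates are correlated.

# Supplement

Throughout, $\ell=\log p$ and $p$ is large. The standard normal density and survival function are $\phi$ and $\bar\Phi$. The positive constants $c,C$ may change from line to line, but never depend on $p$, $K$ or $\theta$.

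## A Proofs of Lemmas 2.1 and 2.2

### A.1 Proof of Lemma 2.1

Condition on the indices and values of the $p-k$ smallest $|y_i|$, and let $I$ be the set of remaining indices. The variables $|y_i|$, $i\in I$, are then independent, each conditioned to exceed $\lambda_{k+1}$. For $t\ge\lambda_{k+1}$, the conditional probability that $\lambda_k>t$ is therefore
$$
\exp\Big\{-\int_{\lambda_{k+1}}^t\sum_{i\in I}h_i(s)\,ds\Big\}.
$$
On the $k$th gap, $H=\sum_{i\in I}h_i$. Hence $E_k$ is standard exponential and independent of $E_{k+1},\dots,E_p$. For identically distributed variables, this is the representation of Rényi (1953).

The formula for $\xi_k$ holds because $\sum_i\min(y_i^2,t^2)$ has derivative $2tN(t)$. ∎

### A.2 Proof of Lemma 2.2

Let $w=Q/\phi$ and $G=(tS-Q)/\phi=(r-1)w$. Then
$$
r'w=G'-(r-1)w'. \tag{5}
$$
Both $w$ and $G$ are sums over the coordinates. Consider a coordinate with $|\theta_i|=\vartheta$. Its density is $q_\vartheta(t)=\phi(t-\vartheta)+\phi(t+\vartheta)$, so
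$$
w_\vartheta=2e^{-\vartheta^2/2}\cosh(t\vartheta),\qquad w_\vartheta'=2\vartheta e^{-\vartheta^2/2}\sinh(t\vartheta)\ge0.
$$
Direct differentiation gives $\partial_\vartheta(tS_\vartheta-q_\vartheta)=\vartheta q_\vartheta$. At $\vartheta=0$, the function $tS_\vartheta-q_\vartheta$ equals $-2\int_0^\infty s\phi(t+s)\,ds$. Integrating in $\vartheta$, dividing by $\phi(t)$ and differentiating in $t$, we obtain
$$
G_\vartheta'(t)=2\int_0^\infty s^2e^{-ts-s^2/2}\,ds+2\int_0^\vartheta s^2e^{-s^2/2}\sinh(ts)\,ds. \tag{6}
$$

Put $u=1/(1+t)$. We claim that
$$
G'_\vartheta\ge c\max(u^3w_\vartheta,\ u^2w'_\vartheta). \tag{7}
$$
The first term of (6) is at least $cu^3$, as we see by restricting to $s\le u$. If $\vartheta\le u$, then $w_\vartheta\le C$ and $w'_\vartheta\le Cu$, which proves (7).

If $\vartheta>u$, restrict the second integral to $[\vartheta-u/2,\vartheta]$. There $s\ge\vartheta/2$ and $ts\ge t\vartheta-1/2$, so $\sinh(ts)\ge c\sinh(t\vartheta)$. The second term of (6) is then at least
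$$
cu\vartheta^2e^{-\vartheta^2/2}\sinh(t\vartheta).
$$
Since $\vartheta>u$, this dominates $cu^2w'_\vartheta$. Together with the first term and $\cosh\le1+\sinh$, it also dominates $cu^3w_\vartheta$. This proves (7).

Summing over the coordinates gives $G'\ge2c_1\max(u^3w,u^2w')$ for an absolute $c_1>0$. If $r-1\le c_1u^2$, then (5) yields $r'w\ge G'/2\ge c_1u^3w$, as claimed.

Finally, $r'>0$ wherever $r\le1$. So if $r(t_1)\le1$, then $r$ is increasing on $(0,t_1]$. This gives the last assertion. ∎

## B Auxiliary Bounds

The normal hazard $h=\phi/\bar\Phi$ is increasing and satisfies $x\le h(x)\le x_++1$. For $x>0$ it also satisfies $x+c/(1+x)\le h(x)\le x+1/x$. For $t\ge0$ we have
$$
t-|\theta_i|\le h_i(t)\le\min\{h(t),\,2h(t-|\theta_i|)\},\qquad S_i(t)\ge2\bar\Phi(t). \tag{8}
$$
The lower bound holds because $h_i(t)$ is a weighted average of $h(t-|\theta_i|)$ and $h(t+|\theta_i|)$. The bound $h_i\le h$ holds because $q_i/\phi$ is nondecreasing, and integrating it gives the bound on $S_i$. The remaining bound follows from $q_i(t)\le2\phi(t-|\theta_i|)$ and $S_i(t)\ge\bar\Phi(t-|\theta_i|)$. In particular,
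$$
a(t)\le1+t^{-2},\qquad \hat a(t)\le1+t^{-2}. \tag{9}
$$

If $|y_i|>t$, then $t-|\theta_i|<|z_i|$, so $h_i(t)\le2(|z_i|+1)$. With high probability $\sum_ie^{z_i^2/4}\le2p$, since each term has mean $\sqrt2$. On this event, Jensen's inequality shows that any $k$ of the $|z_i|$ have average at most $2\sqrt{\log(2p/k)}$. Hence, with high probability,
$$
\hat a(t)\le\frac{7\sqrt{\log(2p/k)}}{t}\quad\text{on the $k$th gap, for every }k. \tag{10}
$$

Set $T=20\sqrt\ell$ and $t_p=p^{-2/3}$. Under (10), $\hat a\le1/2$ above $T$. The range below $t_p$ has little effect on AIC, because
$$
\int_0^{t_p}tN(t)\,dt\le pt_p^2/2<1. \tag{11}
$$
If $k^*>1$, then $\xi_{k^*-1}<0$, and (11) gives
$$
\lambda_{k^*-1}>t_p. \tag{12}
$$

**Lemma B.1.** *With high probability, for all $t\in[t_p,T]$ with $N(t)\ge\ell^{11/2}$,*
$$
|N(t)/S(t)-1|\le C\ell^{-9/4},\qquad |\hat a(t)-a(t)|\le C\ell^{-9/4}\max\{a(t),1\}.
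$$

*Proof.* The summands of $H(t)$ are independent and lie in $[0,1+t]$. Bernstein's inequality gives
$$
|N-S|\le C(\sqrt{S\ell}+\ell),\qquad |H-Q|\le C\{\sqrt{(1+t)Q\ell}+(1+t)\ell\} \tag{13}
$$
with high probability, simultaneously on any grid of polynomially many points.

By (8), the functions $q_i$, $S_i$ and $h_i$ are $p^{C_0}$-Lipschitz on $[0,T]$ for an absolute constant $C_0$. Take a grid of mesh $p^{-C_0-3}$. Since $q_i\le1$, with high probability no cell contains two of the $|y_i|$. Within a cell, $N$ then varies by at most 1, $H$ by at most $C(1+t)$, and $S$ and $Q$ by $o(1)$. So (13) extends to all of $[0,T]$.

If $N\ge\ell^{11/2}$, then (13) gives $S\ge N/2$ and the first claim. Let $V=tS/(1+t)$. We have $V\ge S/2$ for $t\ge1$, and $V\ge cp^{1/3}$ for $t_p\le t<1$ by (8). In both cases $V\ge c\ell^{11/2}$. By (13),
$$
\frac{|H-Q|}{tS}\le C\Big(\sqrt{\frac{a\ell}{V}}+\frac{\ell}{V}\Big).
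$$
Combining this with the first claim proves the second. ∎

## C Proof of Theorem 3.1

### C.1 Lower Bound

We write the argument for $d$ signal coordinates, with $p/3\le d\le p$, so that it can be reused in Section F.1. Here $d=p$. Define
$$
\eta=\tfrac14\min\Big\{\frac1{\rho-\delta}-\frac1\rho,\ \frac1\rho\Big\},\qquad x=\sqrt{\eta K},\qquad J=\lfloor d\,\bar\Phi(x)/4\rfloor.
$$
Since $\bar\Phi(x)\ge ce^{-x^2}$, we have $J\ge cpe^{-\eta K}\ge cp^{3/4}$. With $B=2\log(2/\alpha)$, put
$$
b=\frac e{e-1}\Big(\frac{BK}{J}\Big)^{1/K}\le e^{1/\rho+\eta}\Big(\frac{CK}{p}\Big)^{1/K}.
$$
It follows that $b\le Cp^{-1/K}$. Because $K\le(\rho-\delta)\ell$, it also follows that
$$
\log b\le\frac1\rho+\eta-\frac{1-o(1)}{\rho-\delta}\le-2\eta .
$$
Define $\mu$ by $x/(\mu+x)=e^\eta b$. As $e^\eta b\le e^{-\eta}$, we get
$$
\mu\ge cx/b\ge c\sqrt K\,p^{1/K}\ge c\sqrt\ell. \tag{14}
$$

Take $\theta_i=\mu$ for all $i$. The number of knots above $\mu+x$ is binomial with mean at least $4J$, so it exceeds $2J$ with high probability. By (8), $\hat a(t)\ge(t-\mu)/t\ge e^\eta b$ for $t\ge\mu+x$. Lemma 2.1 then gives
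$$
\xi_k\ge1-E_k/b,\qquad J<k\le2J. \tag{15}
$$
The spare factor $e^\eta$ is used in Section F.1.

Since $b\le1$, concavity gives $P(E_k<b)\ge(1-1/e)b$. Thus $K$ given variables are all below $b$ with probability at least $BK/J$. The range in (15) contains at least $J/(2K)$ disjoint blocks of length $K$. The probability that none of them lies entirely below $b$ is at most $e^{-B/2}=\alpha/2$. Otherwise, the rule stops at a knot above $\mu+x$.

Each $|y_i|$ is at most $\mu+x$ with probability at least $P(-\mu\le z_i\le0)$, which tends to $1/2$. So with high probability at least $d/3$ coordinates are estimated by zero at every $\lambda\ge\mu+x$. The error there is at least $d\mu^2/3$, and (14) proves part (a).

### C.2 Upper Bound

Let $\Lambda=(28/\alpha)\sqrt K\,p^{1/K}$ and $b_k=7\sqrt{\log(2p/k)}/\Lambda$, which decreases in $k$. Suppose that (10) holds and $\lambda_{\tau_K}\ge\Lambda$. By Lemma 2.1, there is a $k$ such that $E_k,\dots,E_{k+K-1}$ are all below $b_k$. This has probability at most
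$$
\sum_{k\le p}b_k^K\le\Big(\frac7\Lambda\Big)^K\int_0^{2p}\log^{K/2}\Big(\frac{2p}s\Big)ds=2p\Big(\frac7\Lambda\Big)^K\Gamma\Big(\frac K2+1\Big)\le\frac\alpha2,
$$
where we used $\Gamma(K/2+1)\le K^{K/2}$.

If instead $\lambda_{\tau_K}<\Lambda$, then $\|y-\hat\beta^K\|^2\le A_{\tau_K}\le p\Lambda^2+2p$. Since $\|z\|^2\le2p$ with high probability, part (b) follows. ∎

## D Proof of Theorem 3.2

Part (a) follows from Theorem 3.1(a) and (3), because $\alpha$ is arbitrary.

### D.1 An Exponential Tilt

For $b>1$, define $\gamma(b)\in(0,b)$ by $b=\gamma/(1-e^{-\gamma})$. This function is increasing. Let $E$ be standard exponential. With $\gamma=\gamma(b)$,
$$
\mathbb E\,e^{-\gamma(1-E/b)}=\frac{e^{-\gamma}}{1-\gamma/b}=1. \tag{16}
$$
The event $\{E\ge b\}$ contributes $e^{-(b-\gamma)}$ to this expectation, and $b-\gamma=\gamma/(e^\gamma-1)<1$. Therefore
$$
\mathbb E\big[e^{-\gamma(b)(1-E/b)};\,E<b\big]\le1-1/e\qquad\text{for every }b>1. \tag{17}
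$$

### D.2 Proof of Part (b)

Since $\tau_K$ is nondecreasing in $K$, we may take $K=\lceil(\rho+\delta)\ell\rceil$. Choose $\eta\in(0,1)$ so small that $\chi=1-1/e+7\eta$ satisfies
$$
(\rho+\delta)\log(1/\chi)>1 .
$$
Let $b_l=(1+\eta)^l$, and fix $M\ge3$ with $e^{-b_{M-1}}\le\eta$. Write $\bar a=\max(a,1)$. With high probability,
$$
\frac{\bar a(t)}{1+\eta}\le\max\{\hat a(t),1\}\le(1+\eta)\bar a(t),\qquad t_p\le t<\lambda_1. \tag{18}
$$
For $t\ge\eta^{-1/2}$, this follows from (9). For smaller $t$, (8) gives $N(t)\ge cp$ with high probability, and Lemma B.1 applies.

**Classes of gaps.** A gap has class $l<M$ if $\bar a\in[b_l,b_{l+1})$ throughout it, and class $M$ if $\bar a\ge b_M$ throughout it. Otherwise it is *mixed*. By Lemma 2.2, at most $M$ gaps are mixed, and the class is nondecreasing in the index of the gap.

Suppose that (18) holds and $\tau=\tau_K<k^*$. The run consists of the gaps $R=\{\tau-K,\dots,\tau-1\}$. They lie above $t_p$ by (12), and $\xi_j>0$ for $j\in R$. If gap $j\in R$ has class $l$, then (18) and Lemma 2.1 give
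$$
E_j<b_{l+2}\quad\text{if }l<M. \tag{19}
$$
They also give $\xi_j\ge g_j(E_j)$, where $g_j(v)=(1-v/b_{l-1})_+$ if $l\ge2$. For classes 0 and 1 and for mixed gaps, the same inequality holds with $g_j=0$.

Let $l_*$ be the largest class in $R$. Suppose first that $l_*\ge2$, and put $b_*=b_{l_*-1}$. Then $\hat a\ge b_*$ on the part of every later gap that lies above $t_p$. From $A_{k^*}<A_{\tau-K}$, Lemma 2.1 and (11), we obtain
$$
\sum_{j\in R}g_j(E_j)\le1+W,\qquad W=\max_{\tau\le k\le p}\sum_{j=\tau}^k\Big(\frac{E_j}{b_*}-1\Big). \tag{20}
$$

**Union bound.** There are at most $p$ values of $\tau$, and at most $(K+1)^{2M}$ patterns of classes and mixed gaps in $R$. Fix a value and a pattern. Then (19) and (20) are events involving only the independent variables $E_j$.

Let $\gamma=\gamma(b_*)$. By (16) and the maximal inequality for nonnegative martingales, $P(W\ge v)\le e^{-\gamma v}$ for every real $v$. Also, $W$ is independent of $(E_j)_{j\in R}$. So (19) and (20) hold together with probability at most
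$$
e^{\gamma}\prod_{j\in R}\mathbb E\big[e^{-\gamma g_j(E_j)};\ E_j\text{ satisfies (19)}\big],
$$
where (19) imposes no condition on mixed gaps or on class $M$. We bound each factor.

- A mixed gap contributes 1.
- A gap of class 0 or 1 contributes at most $1-e^{-b_3}\le\chi$.
- For class $l\ge2$, let $b=b_{l-1}\le b_*$. Since $\gamma\ge\gamma(b)$, (17) bounds the contribution of $\{E_j<b\}$ by $1-1/e$. The remainder is at most $P\{b\le E_j<(1+\eta)^3b\}\le7\eta$ if $l<M$, and at most $e^{-b}\le\eta$ if $l=M$. The factor is again at most $\chi$.

The probability is therefore at most $e^{b_M}\chi^{K-M}$. If $l_*\le1$, then (19) alone gives the same bound. We conclude that
$$
\sup_\theta P_\theta(\tau_K<k^*)\le o(1)+p(K+1)^{2M}e^{b_M}\chi^{K-M}\to0 .
$$

### D.3 Proof of Part (c)

Choose $\eta>0$ such that $-\rho\log(1-e^{-1-\eta})>1-\zeta$. By (8), with high probability at least $cp$ knots exceed $\eta^{-1/2}$. On this event, (9) shows that $\tau_K\le p^{1-\zeta}$ requires $K$ consecutive values $E_j<1+\eta$ among the first $p^{1-\zeta}$. This has probability at most
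$$
p^{1-\zeta}(1-e^{-1-\eta})^K\to0 .
$$

Now apply this conclusion with $\zeta'=(\zeta/20)^2$ in place of $\zeta$. With high probability, $\tau_K>p^{1-\zeta'}$, (10) holds, and $\lambda_1\ge\sqrt\ell$ by (8). If in addition $\lambda_{\tau_K}\ge\zeta\lambda_1$, then on the gaps of the run,
$$
\hat a\le\frac{7\sqrt{2\zeta'\ell}}{\zeta\sqrt\ell}\le\frac12.
$$
This requires $K$ consecutive values $E_j<1/2$, which has probability at most $p(1-e^{-1/2})^K\to0$. ∎

## E Proof of Theorem 3.3

The bound on $\sigma$ holds because $\hat k(k)=k^*$ for $k\ge k^*$.

By Bernstein's inequality, with high probability every block of $v\ge\ell$ consecutive indices satisfies
$$
\Big|\sum_j(E_j-1)\Big|\le C\sqrt{v\ell}. \tag{21}
$$
Assume (10), (21) and the conclusion of Lemma B.1. We show that $\sigma<k^*$ is then impossible.

Suppose that $\sigma<k^*$. Put
$$
j_0=\hat k(\sigma),\qquad v=\lfloor(\sigma-j_0)/3\rfloor,\qquad j_1=j_0+v,\qquad j_2=j_0+2v.
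$$
Then $v\ge(\eta j_0+\ell^8)/4$, and hence $j_2/j_1\ge1+\eta/5$. By (12), $\lambda_{j_2}>t_p$. Let $\kappa=c_2\ell^{-2}$, where the small constant $c_2$ is chosen in Step 2. The errors in Lemma B.1 are $o(\kappa)$.

**Step 1: some $t_1\in[\lambda_{j_1},T]$ has $r(t_1)\le1+\kappa$.** Suppose not. Lemma B.1 and the bound $\hat a\le1/2$ above $T$ then give $\hat a\le1/(1+\kappa/2)$ on every gap $j$ with $\ell^{11/2}\le j<j_1$. On earlier gaps we use $\xi_j\le1$. By Lemma 2.1 and (21),
$$
\frac{A_{j_1}-A_{j_0}}2\le\ell^{11/2}-\frac{\kappa v}4+C\sqrt{v\ell}<0,
$$
because $v\ge\ell^8/4$. This contradicts the definition of $j_0$.

**Step 2: $r\le1-\kappa$ on $(0,\lambda_{j_2}]$.** For large $p$ we have $\kappa\le c_1(1+T)^{-2}$. Lemma 2.2 then shows that $r\le1+\kappa$ and $r'\ge c_1(1+T)^{-3}$ throughout $(0,t_1]$.

Lemma B.1 gives $\log\{S(\lambda_{j_2})/S(\lambda_{j_1})\}\ge c\eta$. On $[0,T]$, (8) gives $-(\log S)'\le1+T$. Hence $\lambda_{j_1}-\lambda_{j_2}\ge c\eta/(1+T)$. For $t\le\lambda_{j_2}$ it follows that
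$$
r(t)\le1+\kappa-c\eta(1+T)^{-4}\le1-\kappa,
$$
provided $c_2$ is small enough.

**Step 3: the contradiction.** Step 2 and Lemma B.1 give $\hat a\ge1/(1-\kappa/2)$ on $[t_p,\lambda_{j_2}]$. Let $v'=k^*-j_2\ge v$. By Lemma 2.1, (11) and (21),
$$
\frac{A_{k^*}-A_{j_2}}2\ge\frac{\kappa v'}2-C\sqrt{v'\ell}-1>0.
$$
This contradicts the definition of $k^*$.

Finally, let $\theta=0$. With high probability $\lambda_1\le2\sqrt\ell$, and then $\hat a(t)=h(t)/t\ge1+c/\ell$ on every gap. By Lemma 2.1 and (21), $A_k-A_1\ge ck/\ell-C\sqrt{k\ell}$ for $k\ge\ell+1$. This is positive once $k\ge C\ell^3$. ∎

## F Proofs for Section 4

### F.1 Proof of Proposition 4.1

Split the coordinates into consecutive blocks: one singleton at each end, $d=\lfloor(p-2)/2\rfloor$ pairs between them, and one more interior singleton if $p$ is odd. Take $\eta,x,J,b,\mu$ from Section C.1 for this $d$.

Give the $j$th block the level $10(\mu+p)j$. In each pair, add $\mu/\sqrt2$ to the first coordinate and subtract it from the second. This defines $\theta$. For the $j$th pair $(i,i+1)$, let
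$$
\Delta_j(\beta)=(\beta_i-\beta_{i+1})/\sqrt2,\qquad Y_j=\Delta_j(y).
$$
The $Y_j$ are independent $N(\mu,1)$ variables.

Wherever $\beta$ increases across every boundary between blocks, telescoping gives
$$
\|D\beta\|_1=\beta_p-\beta_1+2\sqrt2\sum_j\{\Delta_j(\beta)\}_+ . \tag{22}
$$
Minimize the objective with the right side of (22) as the penalty, and write $t=2\sqrt2\lambda$. The minimizer moves each end coordinate by $\lambda$, keeps every interior block mean, and has
$$
\Delta_j(\beta)=Y_j-\min\{(Y_j)_+,t\}.
$$
No coordinate moves by more than $2\lambda$.

With high probability $\max_i|z_i|\le\sqrt p$. On this event, for $\lambda\le\mu+p$, the minimizer increases strictly across every boundary. The two objectives agree near it, so by convexity it is the fused lasso solution.

In this range of $\lambda$, the knots are exactly the positive $Y_j$ on the scale of $t$, and each adds one degree of freedom. The residual sum of squares is $\sum_j\min\{(Y_j)_+,t\}^2+t^2/4$. On the gap where exactly $k$ of the $Y_j$ exceed $t$, half the AIC increment is therefore $1-(k+\frac14)\int t\,dt$.

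The proof of Lemma 2.1 applies to the $Y_j$, whose hazard is $h(t-\mu)\ge t-\mu$. On gaps above $\mu+x$, it bounds the half increment below by
$$
1-\Big(1+\frac1{4k}\Big)\frac{E_k}{e^\eta b}.
$$
Since $J\to\infty$, this gives (15). As in Section C.1, the rule stops at some $t>\mu+x$ with probability at least $1-\alpha/2-o(1)$.

With high probability, at least $d/3$ pairs have $0\le Y_j\le\mu+x$, and these are fused at $t=\mu+x$. In the one-dimensional fused lasso with an identity design, fused neighbors stay fused as $\lambda$ increases (Friedman et al., 2007). Each such pair thus contributes at least $\mu^2$ to the error of every computed estimate. The result follows from (14). ∎

### F.2 Proof of Theorem 4.2

Set $\theta_j=0$ for $j\ge1$, and write $t=2\lambda$. We first show that the root coefficient stays at zero.

Let $c_j=\mathrm{sgn}(y_j)\min(|y_j|,t)$. Consider the candidate
$$
\beta_0=0,\qquad\beta_j=y_j-c_j\quad(1\le j\le d). \tag{23}
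$$
Assign the dual values $0$, $c_j/2-e_j$ and $c_j/2+e_j$ to the terms $|\beta_0|$, $|\beta_j|$ and $|\beta_0+\beta_j|$ of (4). For any $|e_j|\le(t-|c_j|)/2$, these values are $\lambda$ times valid subgradients, and stationarity holds at every leaf.

Stationarity at the root reads $2y_0=\sum_j(c_j+2e_j)$. It can be satisfied whenever
$$
-U_-(t)\le2y_0\le U_+(t),\qquad U_\pm(t)=\sum_{j=1}^d(t-|c_j|\pm c_j).
$$
The ratio
$$
\frac{U_\pm(t)}t=\sum_{j=1}^d\big[1-2\min\{(\mp y_j)_+/t,\,1\}\big]
$$
is nondecreasing in $t$. Its terms are independent, lie in $[-1,1]$, and have mean $\mathbb E(1-|y_j|/t)_+\ge t\phi(t)$.

Let $t_0\to0$ with $t_0\sqrt p\to\infty$. Since $\phi(0)>1/3$, Hoeffding's inequality and monotonicity give, with high probability, $U_\pm(t)\ge dt_0^2/3$ for all $t\ge t_0$.

Put $\nu=dt_0^2/10$, which tends to infinity. Couple the two signals $\theta_0=0$ and $\theta_0=\nu$ through the same noise. With high probability $2|y_0|\le dt_0^2/3$ for both, so (23) is the solution for both at every $t\ge t_0$.

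On this range, the two signals give identical estimates and identical AIC differences. These differences are those of the lasso applied to the $d$ null leaves with threshold $t$. Under $\theta_0=\nu$, every estimate in the range has error at least $\nu^2$.

**Part (a).** Choose $\eta\in(0,1)$ with $\frac2\pi\cdot\frac{1-\eta}{1+\eta}>\frac2\pi-\delta$, and let
$$
t_1=\frac{\sqrt{2/\pi}}{(1+\eta)\ell},\qquad t_0=\eta t_1 .
$$
For $t\le t_1$, the rate of the null leaves is $h(t)/t\ge h(0)/t_1=(1+\eta)\ell$. With high probability $\max_kE_k<(1+\eta)\ell$. By Lemma 2.1, AIC then increases across every gap inside $(t_0,t_1)$.

The number of knots in this interval is
$$
\{1+o_P(1)\}\,p\sqrt{2/\pi}\,(t_1-t_0),
$$
which exceeds $K+1$ with high probability. The rule therefore stops above $t_0$, where the error is at least $\nu^2\ge c_\delta p^2/\ell^4$.

**Part (b).** Take $t_0=\omega_pp^{-1/4}$. The number of leaves with $|y_j|\le t_0$ is $\{\sqrt{2/\pi}+o_P(1)\}\omega_pp^{3/4}$. So with high probability at least $p-\omega_pp^{3/4}$ knots lie above $t_0$.

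At $\theta=0$, the rule thus stops above $t_0$ with probability at least $\pi_p-o(1)$. Being path-based, it makes the same decision under $\theta_0=\nu$ on the coupling event. Every computed estimate then has error at least $\nu^2\ge c\,\omega_p^4\,p$. ∎

### F.3 Proof of Proposition 4.3

Let $F_n(b)=f(s_nb)-f(0)$ and $Y_n=-\nabla F_n(0)$. We first show that
$$
Y_n\Rightarrow N(\theta,I),\qquad \nabla^2F_n\to I\ \text{ in probability, uniformly on bounded sets}. \tag{24}
$$

Start with $\theta=0$, and note that $\max_is_n\|x_i\|\to0$ in probability. For logistic regression, $Y_n=n^{-1/2}\sum_i(2y_i-1)x_i$ is exactly $N(0,I)$. The Hessian is $n^{-1}\sum_ix_ix_i^{\rm T}$ up to weights that tend to one uniformly. So (24) holds.

For Cox regression, the failure order is independent of the covariates when $\theta=0$. Label the subjects in reverse order of failure, and let $\bar x_i$ be the mean of $x_1,\dots,x_i$. Then $Y_n=n^{-1/2}\sum_i(x_i-\bar x_i)$. The summands are independent Gaussian vectors with covariance $(1-1/i)I$.

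The Hessian is the average over $i$ of weighted covariance matrices of $x_1,\dots,x_i$, with weights proportional to $\exp(s_nx_j^{\rm T}b)$. These exponentials tend to one uniformly. A variance is a minimum of weighted squares over the center, so each quadratic form is within a factor $1+o_P(1)$ of its unweighted version. The unweighted matrices tend to $I$ as $i\to\infty$, which gives (24).

In both models, $e^{-F_n(\theta)}$ is the likelihood ratio of the data that enter $f$. For the Cox model, these are the covariates and the ranks. Under the null,
$$
-F_n(\theta)=\theta^{\rm T}Y_n-\|\theta\|^2/2+o_P(1).
$$
By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), this expansion implies that convergence in probability carries over to the alternative, and that the limit of $Y_n$ is shifted by $\theta$. This proves (24) in general.

Now suppose that $\|Y_n\|\le R$, and that $\|\nabla^2F_n-I\|\le\epsilon<1/(2\sqrt p)$ on the ball of radius $5R$. Then $F_n>0$ on the boundary of the ball. By convexity, for every $t\ge0$, the function $F_n+t\|\cdot\|_1$ has a unique minimizer $b(t)$, and it lies in the ball. Moreover, $b(t)=\hat\beta(t/s_n)/s_n$.

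The optimality condition says that $b(t)$ is obtained by soft thresholding
$$
w(t)=b(t)-\nabla F_n(b(t))
$$
at level $t$. The map $b\mapsto b-\nabla F_n(b)$ is $\epsilon$-Lipschitz on the ball and equals $Y_n$ at zero. It follows that $\|w(t)-Y_n\|\le5R\epsilon$, that $b(\cdot)$ is $2\sqrt p$-Lipschitz, and that $w(\cdot)$ is $2\sqrt p\,\epsilon$-Lipschitz.

Thus $|w_i(t)|-t$ is strictly decreasing. Coordinate $i$ enters the path once, within $5R\epsilon$ of $|Y_{n,i}|$. Also, on the ball,
$$
2F_n(b)=\|Y_n-b\|^2-\|Y_n\|^2+O(\epsilon R^2).
$$

By (24), we may take $R$ arbitrarily large and then $\epsilon$ arbitrarily small. The limiting values $|y_i|$ are almost surely positive and distinct, so the stated joint convergence follows. The limiting values $A_k$ are almost surely distinct as well. Hence the stopping index and the selected estimate converge in distribution, and Theorem 3.1(a) gives the last assertion. ∎
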